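# Half-Blind Experts Need Only One Task: An All-or-Nothing Law for Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding part of a task from a demonstrator can improve the generalization of the cloned policy. Zisselman et al. explained this effect by an error term of order $\sqrt{I/m}$, where $I$ is the task information reaching the demonstrator and $m$ is the number of demonstrated tasks, and they asked how much should be hidden. We show that the number of tasks obeys a different law. Call a blindfold *twin* if its output can serve as the view of two independent tasks at once. Behind a twin blindfold, any expert in a class $\Pi$ can be cloned with expected regret $(1+\log|\Pi|)/(mn)$ from $n$ demonstrations per task. Thus a single task suffices, however large $I$ is. For scenes made of independent cells, we prove that there is no intermediate regime: under every finite cellwise blindfold, turning accuracy on the training tasks into performance on new tasks takes either one task or $e^{(1+o(1))I}$ tasks. For masks on uniform cells, the exponential bound holds against every learner, even with unlimited demonstrations. The transition occurs at masking rate one half for fair binary cells, and at unit signal-to-noise ratio for Gaussian cells. For fair binary cells, the half mask is the optimal cellwise blindfold for all rewards simultaneously.

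## 1 Introduction

Behavioral cloning (BC) fits a policy to the actions of an expert. In multi-task applications it consumes two resources: distinct tasks, and demonstrations of each task. The first is often the bottleneck, since a new task may require a new object or a new room, and repeating old tasks brings diminishing returns [10]. Standard theory guarantees regret $\varepsilon$ from about $\log|\Pi|/\varepsilon$ demonstrations [3], but this guarantee needs a fresh task for each of them.

Zisselman, Mutti, Francis-Meretzki, Shafer and Tamar [18] proposed to save tasks by *blindfolding* the expert with a mask or with noise. Their experiments show substantial gains, and their analysis attributes the gains to a decrease in the mutual information $I$ between the task and the expert's representation. They left open how to choose the blindfold. Here we ask: which blindfolds reduce the need for task diversity, by how much, and which of them handicaps the expert the least?

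The main idea is visible in a small example. Let a task be a uniformly random binary image, and let the blindfold hide each pixel with probability $1/2$. Collect all demonstrations on one image $x$. At test time, given a new image $y$, show the clone only the pixels on which $x$ and $y$ agree. For fixed $x$ and random $y$, this is a uniformly masked copy of $x$, so the clone receives its training distribution and acts like the expert. For fixed $y$ and random $x$, it is a uniformly masked copy of $y$, so acting like the expert earns the expert's return. One task is enough, although the expert sees half of every image.

We prove that this argument works for arbitrary dynamics whenever the blindfold has a suitable symmetry (Theorem 3.2). Our main result is a converse for scenes with independent cells (Theorem 3.3). Without the symmetry, every method of transferring a clone to new tasks needs about $e^{I}$ training tasks in the worst case. In the example with $d$ pixels, revealing 50% of them costs one task, whereas revealing 51% costs $2^{(0.51+o(1))d}$ tasks.

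We then turn to masks and noise, the two kinds of blindfold used in [18]. We compute their thresholds, prove exponential lower bounds beyond them against unrestricted learners (Theorem 4.2), and identify the optimal blindfold (Corollary 4.3).

## 2 Problem formulation

**Setting.** A task $\theta\sim P_0$ is an episodic environment with horizon $H$ and action space $\mathcal A$. Its return lies in $[0,1]$ and may depend on the whole trajectory. A *blindfold* is a randomized causal map from observations and past actions to *views*. Its randomness is redrawn in each episode. The expert $\pi^E$ is a deterministic, history-dependent policy on views. It need not be optimal, and $J^E$ denotes its expected return under $P_0$. A deployed policy $\pi$ may randomize and sees unmasked observations. Its expected return under $P_0$ is $J(\pi)$, and its *regret* is $J^E-J(\pi)$.

**Behavioral cloning.** We draw $\theta_1,\dots,\theta_m$ independently from $P_0$ and record $n$ independent demonstrations of each. The logs contain observations, views, actions and returns. Unlike [18], we fit the clone to the views. For a deterministic policy $\pi$ on views, let $e_\theta(\pi)$ be the probability that it disagrees with the expert at some step of a demonstration in $\theta$. Its *in-task error* is
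$$\bar e(\pi)=\frac1m\sum_{i=1}^m e_{\theta_i}(\pi).$$
Given a finite class $\Pi\ni\pi^E$ of deterministic policies, BC returns any $\hat\pi\in\Pi$ consistent with the logs.

**Scenes.** Our characterization concerns the following model of procedurally generated tasks. A *cell pair* $(\mu,W)$ consists of a distribution $\mu$ on $\mathcal X$ and a channel $W$ from $\mathcal X$ to $\mathcal Z$. When these sets are finite, we discard symbols of probability zero.

A task is a *scene* $T\sim\mu^{\otimes d}$. In each episode the blindfold passes every cell once through $W$, independently, which gives $\mathbf Z\in\mathcal Z^d$. A *layout* specifies the actions, the horizon, and the cells visible at each step as a function of past actions. For a visible cell $c$, the expert sees $\mathbf Z_c$ and a deployed policy sees $T_c$. The reward is a function of the scene and the actions, paid at the end. An *instance* is a layout together with a reward and an expert. The information passed by the blindfold is
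$$I=I(T;\mathbf Z)=dI_1,$$
where $I_1$ is the mutual information of one cell and its view.

**Transfer.** The following definition isolates generalization across tasks from the choice of BC algorithm. A *transfer rule* receives $(\mu,W)$, the layout, the training scenes and a policy $\hat\pi$ on views. It outputs a deployed policy $\pi$. Let
$$\Delta_d(m,\varepsilon)=\inf_{\text{rules}}\ \sup_{\text{instances},\ \hat\pi}\ \mathbb E\,[J^E-J(\pi)].$$
Here $\hat\pi$ may depend on the instance and the training scenes in any way that satisfies $\mathbb E\,\bar e(\hat\pi)\le\varepsilon$.

**Additional notation.** Throughout, $X,Y$ are independent with law $\mu$, and $Z\sim W(\cdot|X)$ has marginal $P_Z$. The information density is $i(x;z)=\log\frac{W(z|x)}{P_Z(z)}$. For a score $u(x,z)$, put
$$M(x,y)=\tfrac12\max_z\,[u(x,z)+u(y,z)],\qquad S_2(u)=\mathbb E\,M(X,Y),\qquad S_W(u)=\mathbb E\,u(X,Z).$$
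Logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $(\mu,W)$ and on the parameter $\gamma$ below.

## 3 Generalization analysis

We begin with arbitrary tasks and formalize the symmetry used in the introduction.

**Definition 3.1.** A blindfold is *twin* if there is a randomized causal map $\Phi$, from two observation streams and the past actions to views, with two properties.

1. $\Phi$ is unchanged, as a kernel, when the two streams are swapped.
2. For every task $\theta$ and every policy, a blindfolded episode has the same law as the following one: draw a *decoy* $\theta'\sim P_0$, execute the same actions in $\theta$ and $\theta'$, and generate the views by $\Phi$.

Every task distribution admits twin blindfolds. The *difference mask* hides the pixels on which the task and the decoy differ. The *lineup* displays both streams, in an order chosen by one fair coin.

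The decoy need not exist during data collection, because only the law of the views matters. For instance, adding $N(0,\Gamma)$ noise to a correlated Gaussian scene with law $N(0,\Sigma)$ is a twin blindfold whenever $\Gamma\succeq\Sigma$. Here $\Phi$ outputs the sum of the two scenes and an independent $N(0,\Gamma-\Sigma)$ vector.

Given a clone $\hat\pi$, its *anchored* version $\hat\pi^{\rm anc}$ picks a training task uniformly at random and simulates it alongside the test task, using the same actions. It passes the two streams through $\Phi$ and lets $\hat\pi$ act on the result. For now we assume that the training tasks can be simulated. Their rewards are never needed.

**Theorem 3.2.** *For any task distribution, twin blindfold, expert and clone $\hat\pi$,*
$$\mathbb E\,[J^E-J(\hat\pi^{\rm anc})]\le \mathbb E\,\bar e(\hat\pi).\tag{1}$$
*If $\hat\pi$ is obtained by BC over $\Pi$, then for all $m,n\ge1$,*
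$$\mathbb E\,[J^E-J(\hat\pi^{\rm anc})]\le\frac{1+\log|\Pi|}{mn},$$
*and with probability at least $1-2\delta$,*
$$J^E-J(\hat\pi^{\rm anc})\le\sqrt{\frac{\log(1/\delta)}{2m}}+\frac{\log(|\Pi|/\delta)}{mn}.$$
*The square-root term can be omitted when $J^E=1$.*

None of $I$, $H$ and $|\mathcal A|$ appears in these bounds. The bound in expectation depends only on the total number of demonstrations, and it is the usual rate for cloning within a single task. Additional tasks serve only to average out the choice of the anchor, at a rate that does not involve $\Pi$.

Anchoring is essential to (1). If $\hat\pi$ is simply deployed behind the original blindfold, about $e^I$ tasks can be needed even when that blindfold is twin (Remark A.5).

We now specialize to scenes. Call the pair $(\mu,W)$ *twin* if there is a kernel satisfying
$$\Phi(\cdot|x,y)=\Phi(\cdot|y,x),\qquad \mathbb E\,\Phi(\cdot|x,Y)=W(\cdot|x).\tag{2}$$
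Equivalently, two independent cells can be coupled with one view so that each of them has the prescribed joint law with it. For finite alphabets, (2) is a linear program. Applying $\Phi$ once to each cell shows that a twin pair gives a twin blindfold for every $d$ and every layout.

**Theorem 3.3 (All-or-nothing law).** *Let $(\mu,W)$ be any finite cell pair.*

*(a) If it is twin, then $\Delta_d(1,\varepsilon)\le\varepsilon$ for all $d$ and $\varepsilon$.*

*(b) Otherwise $I_1>0$, and for every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $d$ and all $\varepsilon$,*
$$\begin{aligned}\Delta_d(m,e^{-cd})&\ge1-e^{-cd}&&\text{if } m\le e^{(1-\gamma)I},\\ \Delta_d(m,\varepsilon)&\le\varepsilon+e^{-cd}&&\text{if } m\ge e^{(1+\gamma)I}.\end{aligned}$$
*The lower bound uses horizon $2d$ and $|\mathcal Z|$ actions.*

Mutual information is therefore irrelevant on one side of the threshold, and it is the logarithm of the task complexity on the other. It does not determine the side: the half mask on fair bits is twin, while there are non-twin pairs with arbitrarily small $I_1$, such as a very biased bit observed exactly.

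The proofs are in Appendix A, but the reason for the jump is short. A deployed policy must keep its behavior appropriate both to the test scene and to some training scene. If the cells arrive one at a time, the pool of compatible training scenes shrinks by a factor $e^{-I_1}$ per step. With fewer than $e^{(1-\gamma)I}$ scenes, only a bounded number survive while a constant fraction of the test scene is still unseen. From then on, the policy must reconcile the test scene with one of these few scenes, which are independent of it. This is possible only under (2).

The argument needs a long horizon, and so does the phenomenon.

**Theorem 3.4.** *Let $(\mu,W)$ be finite, and suppose that no non-constant function of $X$ can be computed with certainty from $Z$. There are $\alpha>0$, depending only on $(\mu,W)$, and a transfer rule with the following guarantee. For every $d$, every instance with $H=1$, and every clone with $\mathbb E\,\bar e(\hat\pi)\le\varepsilon$, the expected regret is at most*
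$$\sqrt{|\mathcal A|}\,\left(\frac2m+4\varepsilon\right)^{\alpha/2}.$$

For a single decision, hiding each cell with any fixed positive probability thus gives a polynomial rate that is independent of $d$, and hence of $I$.

**Overcoming assumptions.** Inequality (1) does not require finite actions, a finite class or realizability. It also holds for stochastic policies if $e_\theta$ is defined as the total variation distance between the two laws of views and actions. Indeed, given the views and actions, the conditional law of the rest of the two-task system does not depend on the policy.

Access to a simulator is unnecessary when the tasks are deterministic and belong to a known finite set $\Theta$. Replace $\theta_i$ by any member of $\Theta$ consistent with its unmasked logs. The coupling in the proof of (1) is affected only if this model mispredicts an observation along a demonstration in $\theta_i$. By the argument of Lemma A.1, this adds at most $(1+\log|\Theta|)/n$ to the expected regret.

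## 4 Masks and noise

We now locate the threshold for concrete blindfolds. We also show that, for these blindfolds, direct access to the demonstrations does not remove it.

### 4.1 Thresholds

**Proposition 4.1.**

*(i) Let the cells be uniform on $q\ge2$ symbols, each revealed with probability $p$ and otherwise hidden. The pair is twin if and only if $p\le1/q$.*

*(ii) Let the cells be binary and the channel arbitrary. The pair is twin if and only if the best guess of $X$ from $Z$ errs with probability at least $\mu(0)\mu(1)$.*

*(iii) Let the cells be $N(0,1)$, with additive $N(0,\sigma^2)$ noise. The pair is twin if and only if $\sigma\ge1$.*

For fair bits, (ii) says that an ideal observer must read a cell with at most 75% accuracy. Random flips need probability between $1/4$ and $3/4$. Additive uniform noise needs a range of at least twice the contrast between the two pixel values.

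An *unrestricted learner* receives $(\mu,W)$, the layout, the class $\Pi$, the training scenes and all the logs. It may output any policy.

**Theorem 4.2.** *Let $(\mu,W)$ be a non-twin pair from Proposition 4.1, and let $\gamma\in(0,1)$. There is $c>0$ such that the following holds for all large $d$. There is a family of instances, sharing a layout with $H=O(d)$ and $|\mathcal A|=O(1)$, whose experts form a finite class $\Pi$ and satisfy $J^E\ge1-e^{-cd}$. Every unrestricted learner has $\mathbb E\,J(\pi)\le e^{-cd}$ on some instance of the family, provided that*

*(a) in case (i), $m\le e^{(1-\gamma)I}$, with $n$ arbitrary;*

*(b) in cases (ii) and (iii), $m\le e^{cd}$ and $n\le e^{cd}\log|\Pi|$.*

Part (a) rules out any general regret bound of the form $\mathrm{poly}(I,H,|\mathcal A|)\,\big(m^{-1/2}+\log(m|\Pi|)/n\big)$. In particular, the cross-task term $\sqrt{I/m}$ of [18] cannot hold with an absolute constant without further assumptions.

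Some limit on $n$ is necessary in (b). When all views have positive density under every scene, BC on one scene eventually eliminates every policy in a finite class that differs from the expert with positive probability.

### 4.2 The optimal blindfold

The *cellwise lineup* is the channel that shows the unordered pair $\{X,Y\}$ in place of $X$.

**Corollary 4.3.** *For any task distribution and reward, the best expert behind the lineup earns at least as much as any expert behind any twin blindfold. The same is true of the cellwise lineup among twin cell pairs with a given $\mu$. For fair bits, the cellwise lineup is the mask that hides each cell with probability $1/2$.*

By Theorem 3.3, the cellwise lineup is therefore optimal among all finite cell channels that permit transfer from subexponentially many tasks. For fair bits, Theorem 4.2 extends this to all cell channels and to unrestricted learners with $n\le e^{o(d)}\log|\Pi|$. In that model, the question of how much to hide has an answer that depends on neither the reward nor the layout: hide half.

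The lineup also shows which exploratory behavior is useful, namely hedging between two tasks. Suppose the first observation identifies the task, each task can be solved with certainty in $H$ steps, and a reset action is available. Then the lineup expert succeeds with certainty in $2H+1$ steps by trying both candidates.

## 5 Related works

**Imitation learning theory.** The sample complexity of BC is well understood when demonstrations and test episodes come from the same distribution [3, 14, 15]. Lemma A.1 is the standard bound from that setting. The closest work is [18], which introduced blindfolded experts, building on the generalization of exploratory policies [19] and on information bottleneck bounds [7]. We keep its separation of in-task and cross-task error, and determine the cost of the latter. Noise injection [8] and domain randomization [16] also broaden the training distribution. In Theorem 3.2, however, the training views may be almost disjoint from ordinary views of new tasks. The two distributions are matched at deployment.

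**Learning from corrupted and mixed examples.** Asano and Saeed [1] showed empirically that a classifier can be distilled from augmentations of a single image. Mixing pairs of examples is familiar both in training [20] and at test time [13]. Noisier2Noise [12] exploits the exchangeability of two noise samples, much as we exploit the exchangeability of a task and a decoy. These works do not characterize the number of tasks needed for imitation. Theorem 3.4 follows the low-degree method of Linial, Mansour and Nisan [11]. Its new ingredient is an estimator whose total variance does not grow with $d$.

**Information structures.** A twin coupling is a *private private information structure* in the sense of He, Sandomirskiy and Tamuz [6], with the view as the state and the two cells as independent signals. The feasibility of such structures is studied there and in [4], and the 75% binary example appears in [6]. Lemma A.2 is an instance of Blackwell's comparison of experiments [2]. The upper bound in Theorem 3.3(b) is the classical soft covering argument [5, 17]. Our contribution is to show that this feasibility condition governs task complexity, through anchoring and through the causal lower bounds.

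## 6 Conclusion

A blindfold can remove the need for task diversity while still passing an unbounded amount of information to the expert. It does so when one view can be shared by two independent tasks. For scenes with independent finite cells this condition is exact, and violating it raises the cost of transfer from one task to about $e^I$.

The results have limitations. The lower bounds are worst-case over experts, so simple experts may generalize beyond the threshold. Against unrestricted learners, we establish the threshold only for the pairs of Proposition 4.1, and the exact exponent only for masks. For general dynamics, our twin blindfolds require a way to simulate decoys. Finally, regret is measured against the blindfolded expert. How much return humans lose behind a twin blindfold is an experimental question that we have not addressed.

## References

[1] Y. M. Asano and A. Saeed. The augmented image prior: Distilling 1000 classes by extrapolating from a single image. ICLR, 2023.

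[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

[3] D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[4] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 1991.

[5] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

[6] K. He, F. Sandomirskiy, and O. Tamuz. Private private information. arXiv:2112.14356.

[7] K. Kawaguchi, Z. Deng, X. Ji, and J. Huang. How does information bottleneck help deep learning? ICML, 2023.

[8] M. Laskey, J. Lee, R. Fox, A. Dragan, and K. Goldberg. DART: Noise injection for robust imitation learning. CoRL, 2017.

[9] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 1974.

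[10] F. Lin et al. Data scaling laws in imitation learning for robotic manipulation. ICLR, 2025.

[11] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 1993.

[12] N. Moran, D. Schmidt, Y. Zhong, and P. Coady. Noisier2Noise: Learning to denoise from unpaired noisy data. CVPR, 2020.

[13] T. Pang, K. Xu, and J. Zhu. Mixup inference: Better exploiting mixup to defend adversarial attacks. ICLR, 2020.

[14] N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.

[15] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[16] J. Tobin et al. Domain randomization for transferring deep neural networks from simulation to the real world. IROS, 2017.

[17] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

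[18] E. Zisselman, M. Mutti, S. Francis-Meretzki, E. Shafer, and A. Tamar. Blindfolded experts generalize better: Insights from robotic manipulation and videogames. NeurIPS, 2025. arXiv:2510.24194.

[19] E. Zisselman, I. Lavie, D. Soudry, and A. Tamar. Explore to generalize in zero-shot RL. NeurIPS, 2023.

[20] H. Zhang, M. Cisse, Y. N. Dauphin, and D. Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018.

## A Proofs

### A.1 One task suffices

**Proof of Theorem 3.2.** Represent each episode by the two-task system of Definition 3.1. Let $\rho(\theta)\in[0,1]$ be the expected return collected *in the decoy* when the expert demonstrates $\theta$. If $\theta\sim P_0$, the task and the decoy are independent and identically distributed. Since $\Phi$ is symmetric, their returns have the same law, so $\mathbb E\,\rho(\theta)=J^E$.

Condition on the training data, on $\hat\pi$, and on the choice of anchor $\theta_i$. The test task is an independent draw from $P_0$. Deployment is therefore exactly the two-task system for $\theta_i$, driven by $\hat\pi$, with the test task in the role of the decoy.

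Drive the same system by $\pi^E$, using the same randomness. The two runs coincide unless $\hat\pi$ disagrees with $\pi^E$ along the expert's run. By property 2, this has probability $e_{\theta_i}(\hat\pi)$. Averaging over the anchor gives
$$J(\hat\pi^{\rm anc})\ge\frac1m\sum_{i=1}^m\rho(\theta_i)-\bar e(\hat\pi).$$
Taking expectations proves (1). The other two bounds follow from Lemma A.1 and from Hoeffding's inequality for the $\rho(\theta_i)$. If $J^E=1$, then $\rho(\theta_i)=1$ almost surely. ∎

**Lemma A.1.** *BC satisfies $\mathbb P(\bar e(\hat\pi)>s)\le|\Pi|e^{-mns}$ and $\mathbb E\,\bar e(\hat\pi)\le(1+\log|\Pi|)/(mn)$.*

*Proof.* Given the tasks, a fixed $\pi$ is consistent with the logs with probability $\prod_i(1-e_{\theta_i}(\pi))^n\le e^{-mn\bar e(\pi)}$. Take a union bound over $\Pi$, and then integrate $\min\{1,|\Pi|e^{-mns}\}$ over $s\ge0$. ∎

### A.2 The all-or-nothing law

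All the lower bounds use one construction.

**Lock instances.** Fix a map $Q$ from views to a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$, and write $d=t+\ell$. For a word $w$ of length $d$, let $w^-$ be its first $t$ letters and $w^+$ its last $\ell$ letters. Fix sets $G^-\subseteq\mathcal X^t\times\mathcal A^t$ and $G^+\subseteq\mathcal X^\ell\times\mathcal A^\ell$. A word $a\in\mathcal A^d$ *fits* a scene $\theta$ if
$$(\theta^-,a^-)\in G^-\quad\text{and}\quad(\theta^+,a^+)\in G^+.$$

An instance is indexed by a password table $f:\mathcal A^d\to\{0,1\}^r$. At step $h\le d$, only cell $h$ is visible, and the agent plays a letter. During $r$ further steps nothing is visible, and the agent types a password with two designated letters. The reward is $1$ if the played word $a$ fits the scene and the password is $f(a)$. Otherwise it is $0$.

The expert $\pi_f$ plays $Q(\mathbf Z_h)$ at step $h$ and then types the correct password. Thus $J^E=\mathbb P(Q(\mathbf Z)\text{ fits }T)$ for every $f$. If a deployed policy plays the word $\mathbf A$ on a fresh scene $T$, then
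$$(T^-,\mathbf A^-)\text{ is independent of }T^+,\tag{3}$$
and this remains true conditionally on the training data.

Scores such as $u$, $i$ and $M$ are extended to words by summing over positions. Channels are extended by taking products.

**Proof of Theorem 3.3.** Part (a) is (1), since a transfer rule can simulate a training scene from the layout. The upper bound in (b) is Lemma A.4. It remains to prove the lower bound.

Suppose the pair is not twin. Then $I_1>0$, because otherwise $\Phi=P_Z$ solves (2). By Lemma A.2 and an affine rescaling, there are a score $u$ with values in $[0,1]$ and a number $g>0$ such that $S_W(u)=S_2(u)+3g$. Write $S_2=S_2(u)$ and $w(x)=\mathbb E\,M(x,Y)$, so that $\mathbb E\,w(X)=S_2$.

Use the lock with $\mathcal A=\mathcal Z$, $Q$ the identity, $r=d$, $t=\lceil(1-\gamma/3)d\rceil$, and
$$\begin{aligned}G^-&=\{(x,b):\ i(x;b)\ge(1-\gamma/3)\,tI_1\},\\ G^+&=\{(x,b):\ u(x,b)\ge\ell(S_2+2g),\ \ w(x)\le\ell(S_2+g)\}.\end{aligned}$$
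Under the expert, each of these three constraints concerns a sum of bounded independent variables and has slack $\Omega(d)$. Hoeffding's inequality gives $J^E=1-e^{-\Omega(d)}$.

We check the hypotheses of Lemma A.3. For every $b$ we have $\mathbb E\,e^{i(T^-;b)}=1$, so (G1) follows from Markov's inequality. For (G2), fix $x\in\mathcal X^\ell$. If $(x,b)$ and $(T^+,b)$ both lie in $G^+$, then
$$M(x,T^+)\ge\tfrac12[u(x,b)+u(T^+,b)]\ge\ell(S_2+2g)\ge w(x)+\ell g.$$
The left side is a sum of $\ell$ independent variables in $[0,1]$, and its mean is $w(x)$. The event therefore has probability at most $e^{-2g^2\ell}$.

Let $\mathcal K$ be the set of words that fit some training scene. Define $\hat f=f$ on $\mathcal K$ and $\hat f=0$ elsewhere, and give the rule the clone $\hat\pi=\pi_{\hat f}$. This clone can err in $\theta_i$ only when the expert's word does not fit $\theta_i$. Hence, for every $f$,
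$$\mathbb E\,\bar e(\hat\pi)\le1-J^E=e^{-\Omega(d)}.$$

Now draw $f$ uniformly at random. The deployed policy is independent of the values of $f$ outside $\mathcal K$. It can succeed in two ways. Either $\mathbf A\notin\mathcal K$ and it guesses the password, which has probability at most $2^{-d}$. Or $\mathbf A\in\mathcal K$ and $\mathbf A$ fits $T$, which has probability $e^{-\Omega(d)}$ by Lemma A.3. Its expected return is thus $e^{-\Omega(d)}$ on average over $f$, and hence for some $f$. Choosing $c$ small enough completes the proof. ∎

We now prove the three lemmas used above.

**Lemma A.2.** *A finite pair is twin if and only if $S_W(u)\le S_2(u)$ for every $u:\mathcal X\times\mathcal Z\to\mathbb R$.*

*Proof.* As $\Phi$ ranges over symmetric kernels, the joint laws $\mu(x)\sum_y\mu(y)\Phi(z|x,y)$ form a compact convex set. By symmetry, the mean of $u$ under such a law equals
$$\sum_{x,y,z}\mu(x)\mu(y)\Phi(z|x,y)\,\frac{u(x,z)+u(y,z)}2.$$
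Its maximum over symmetric $\Phi$ is $S_2(u)$. The pair is twin exactly when $\mu(x)W(z|x)$ belongs to this set, so the claim follows from the separating hyperplane theorem. ∎

**Lemma A.3 (Causal covering).** *Consider a lock with $I_1>0$, $t=\lceil(1-\gamma/3)d\rceil$ and $m\le e^{(1-\gamma)I}$. Suppose that*

*(G1) for every $b\in\mathcal A^t$, $\ \mathbb P((T^-,b)\in G^-)\le e^{-(1-\gamma/3)tI_1}$;*

*(G2) uniformly in $x\in\mathcal X^\ell$, $\ \mathbb P(\exists b:\ (x,b)\in G^+\text{ and }(T^+,b)\in G^+)\le e^{-\Omega(d)}$.*

*Then, for any deployed policy chosen independently of the test scene, the probability that $\mathbf A$ fits both the test scene and some training scene is $e^{-\Omega(d)}$.*

*Proof.* For $b\in\mathcal A^t$, let $L(b)=\{j:(\theta_j^-,b)\in G^-\}$. Since $(1-\gamma/3)t\ge(1-2\gamma/3)d$, condition (G1) gives $\mathbb E|L(b)|\le e^{-\gamma I/3}$. The training scenes are independent, so
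$$\mathbb P(|L(b)|\ge k)\le(\mathbb E|L(b)|)^k\le e^{-k\gamma I/3}.$$
Take $k=\lceil6\log|\mathcal A|/(\gamma I_1)\rceil$, which does not depend on $d$. By a union bound over $b$, with probability at least $1-|\mathcal A|^{-d}$ every list $L(b)$ has fewer than $k$ members.

Condition on such training scenes, on the policy, and on $(T^-,\mathbf A^-)$. If $\mathbf A$ fits both $T$ and $\theta_j$, then $j\in L(\mathbf A^-)$ and the event in (G2) occurs with $x=\theta_j^+$. The list is now fixed, and by (3) the law of $T^+$ is still $\mu^{\otimes\ell}$. The conditional probability is at most $ke^{-\Omega(d)}$. ∎

**Lemma A.4 (Soft covering [5, 17]).** *For a finite pair with $I_1>0$ and $m\ge e^{(1+\gamma)I}$, running $\hat\pi$ behind the original blindfold has expected regret at most $\mathbb E\,\bar e(\hat\pi)+e^{-\Omega(d)}$.*

*Proof.* Let $P$ be the law of $\mathbf Z$, and let $P_m=\frac1m\sum_jW(\cdot|\theta_j)$. Whether $\hat\pi$ disagrees with the expert in an episode is determined by $\mathbf Z$. The regret is therefore at most $\bar e(\hat\pi)+\mathrm{TV}(P,P_m)$.

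Put $\tau=(1+\gamma/2)I$, and split $W(z|\theta)$ according to whether $i(\theta;z)\le\tau$. The first part is at most $e^\tau P(z)$ and has mean at most $P(z)$. Its average over $m$ scenes thus has variance at most $e^\tau P(z)^2/m$. The second part has expected total mass $\mathbb P(i(T;\mathbf Z)>\tau)$. Summing absolute deviations over $z$ gives
$$\mathbb E\,\mathrm{TV}(P,P_m)\le\tfrac12\sqrt{e^\tau/m}+\mathbb P(i(T;\mathbf Z)>\tau)=e^{-\Omega(d)}.\qquad∎$$

**Remark A.5.** Take any finite pair with $I_1>0$, twin or not, and $m\le e^{(1-\gamma)I}$. Use the lock and the clone from the proof of Theorem 3.3, with no constraint in $G^+$. A fresh $\mathbf Z$ is independent of the training scenes, so (G1) gives $\mathbb P(\mathbf Z\in\mathcal K)\le e^{-\gamma I/3}$. Behind the original blindfold, this clone has expected return $e^{-\Omega(d)}$ for some $f$, although its expected in-task error is exponentially small.

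### A.3 A single decision

**Proof of Theorem 3.4.** We may discard the invisible cells. We may also assume $\kappa:=2/m+4\varepsilon\le1$, since the bound is otherwise trivial. Let $\xi(\mathbf Z)$ and $\hat\xi(\mathbf Z)$ be the one-hot vectors of the actions of the expert and the clone. We estimate $F(\theta)=\mathbb E[\xi(\mathbf Z)\mid T=\theta]$.

*One cell.* On mean-zero functions, define $Ca(x)=\mathbb E[a(Z)|X=x]$. Its adjoint is $C^*\phi(z)=\mathbb E[\phi(X)|Z=z]$. Equality $\|C^*\phi\|=\|\phi\|$ holds only if $\phi(X)$ is a function of $Z$. By the hypothesis and finite dimension, $\|C\|^2\le\lambda$ for some $\lambda\in[1/2,1)$.

Let $\phi_0=1,\phi_1,\dots$ be an orthonormal basis of $L^2(\mu)$. Set $\chi_0=\psi_0=1$, and for $j\ge1$ set
$$\chi_j=C^*\phi_j,\qquad a_j=(\mathrm{Id}-C^*C)^{-1}\chi_j,\qquad \psi_j(x,z)=a_j(z)-Ca_j(x).$$
Then $\mathbb E[\psi_j|X]=0$ and $\mathbb E[\psi_j|Z]=\chi_j(Z)$ for $j\ge1$. The Gram matrix of $(\chi_j)_{j\ge1}$ has norm at most $\lambda$. Let $B\ge1$ bound, for every $x$, the norm of the Gram matrix of $(\psi_j(x,\cdot))_{j\ge1}$ under $W(\cdot|x)$.

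*Many cells.* For a multi-index $\mathbf j$, let $\phi_{\mathbf j},\chi_{\mathbf j},\psi_{\mathbf j}$ be the products over cells, and let $|\mathbf j|$ count its nonzero entries. The coefficients of $F$ in the basis $(\phi_{\mathbf j})$ are
$$F_{\mathbf j}=\mathbb E[\xi(\mathbf Z)\chi_{\mathbf j}(\mathbf Z)]=\mathbb E[\xi(\mathbf Z)\psi_{\mathbf j}(T,\mathbf Z)].$$
Functions $\chi_{\mathbf j}$ with different supports are orthogonal, and the Gram block of a support of size $s$ has norm at most $\lambda^s$. Conditionally on $T=\theta$, the same holds for the $\psi_{\mathbf j}$ with $B^s$ in place of $\lambda^s$. Bessel's inequality gives, for every vector-valued $\zeta$,
$$\sum_{|\mathbf j|>k}\|F_{\mathbf j}\|^2\le\lambda^{k+1},\qquad \sum_{|\mathbf j|\le k}\big\|\mathbb E[\zeta\psi_{\mathbf j}\mid T=\theta]\big\|^2\le B^k\,\mathbb E[\|\zeta\|^2\mid T=\theta].\tag{4}$$

*The rule.* For $|\mathbf j|\le k$, compute
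$$\tilde F_{\mathbf j}=\frac1m\sum_{i=1}^m\mathbb E[\hat\xi\,\psi_{\mathbf j}\mid T=\theta_i],\qquad\text{and set}\qquad \tilde F=\sum_{|\mathbf j|\le k}\tilde F_{\mathbf j}\phi_{\mathbf j}.$$
With $\xi$ in place of $\hat\xi$, these coefficients would be unbiased, with total variance at most $B^k/m$ by (4). By (4) and convexity, using $\hat\xi$ changes them by at most $2B^k\bar e(\hat\pi)$ in total squared norm. Hence
$$\mathbb E\|\tilde F(T)-F(T)\|^2\le\lambda^{k+1}+\kappa B^k.$$

Choose $k=\lfloor\log(1/\kappa)/\log(B/\lambda)\rfloor$ and $\alpha=\log(1/\lambda)/\log(B/\lambda)$. Then $\lambda^{k+1}\le\kappa^\alpha$ and $\kappa B^k\le\lambda^k\le2\kappa^\alpha$.

The deployed policy samples its action from the Euclidean projection of $\tilde F(T)$ onto the simplex. Projection does not increase the distance to $F(T)$. The expected regret is at most the expected total variation distance between the two action laws, which is at most $\frac12\sqrt{3|\mathcal A|\kappa^\alpha}$. ∎

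### A.4 Masks and noise

**Proof of Proposition 4.1.**

(i) In a twin coupling, a revealed symbol equals both $X$ and $Y$, so $p\le\mathbb P(X=Y)=1/q$. Conversely, if $p\le1/q$, reveal the cell with probability $pq$ when $X=Y$, and hide it otherwise.

(ii) Let $\eta=\mathbb P(X=1|Z)$. In a twin coupling, both cells are Bernoulli$(\eta)$ given $Z$. The conditional probability that both equal $1$ can be any number in $[(2\eta-1)_+,\eta]$, and every such choice is symmetric in the two cells. They are independent exactly when this probability has mean $\mu(1)^2$. Since $\mathbb E\eta=\mu(1)\ge\mu(1)^2$, the pair is twin if and only if
$$\mathbb E(2\eta-1)_+\le\mu(1)^2.\tag{5}$$
The best guess errs with probability $\mathbb E\min\{\eta,1-\eta\}=\mu(1)-\mathbb E(2\eta-1)_+$, which gives the claim.

(iii) For $\sigma\ge1$, take $Z=X+Y+N$ with an independent $N\sim N(0,\sigma^2-1)$. For the converse, we have
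$$i(x;z)=I_1-\frac{(z-x)^2}{2\sigma^2}+\frac{z^2}{2(1+\sigma^2)}.$$
Maximizing a quadratic gives
$$\max_z\,[i(x;z)+i(y;z)]=2I_1+\frac{(1+\sigma^2)(x+y)^2}{4\sigma^2}-\frac{x^2+y^2}{2\sigma^2},$$
and therefore
$$S_2(i)=I_1-\frac{1-\sigma^2}{4\sigma^2}.\tag{6}$$
A twin coupling would give $I_1=\frac12\mathbb E[i(X;Z)+i(Y;Z)]\le S_2(i)$, which fails for $\sigma<1$. ∎

**Proof of Theorem 4.2(a).** Let $\mathcal A=\mathcal X\cup\{\bot\}$, where $\bot$ denotes a hidden cell. Write $b\sqsubseteq x$ if $b$ is a masked copy of $x$, and let $|b|$ count its revealed letters. Use the lock with $Q$ the identity, $r=d$, $t=\lceil(1-\gamma/3)d\rceil$, and
$$G^-=\{(x,b):b\sqsubseteq x,\ |b|\ge(1-\gamma/3)pt\},\qquad G^+=\{(x,b):b\sqsubseteq x,\ |b|\ge\tfrac12(p+1/q)\ell\}.$$
Let $\Pi$ contain $\pi_f$ for all tables $f$. Since $p>1/q$, Hoeffding's inequality gives $J^E=1-e^{-\Omega(d)}$.

Condition (G1) holds because $\mathbb P(b\sqsubseteq T^-)=q^{-|b|}$ and $I_1=p\log q$. The event in (G2) requires $x$ and $T^+$ to agree in at least $\frac12(p+1/q)\ell$ positions. The number of agreements is Binomial$(\ell,1/q)$, so (G2) holds too.

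Draw $f$ uniformly, and let $\mathcal K=\{a:a\sqsubseteq\theta_j\text{ for some }j\}$. For any $n$, the logs depend on $f$ only through its restriction to $\mathcal K$. A password outside $\mathcal K$ is therefore guessed with probability at most $2^{-d}$. If $\mathbf A\sqsubseteq\theta_j$ and $\mathbf A$ fits $T$, then $\mathbf A$ also fits $\theta_j$. By Lemma A.3, this happens for some $j$ with probability $e^{-\Omega(d)}$. Averaging over $f$ completes the proof. ∎

**Proof of Theorem 4.2(b).** We verify the hypothesis of Lemma A.6 below, using its notation.

*Binary cells.* Let $A=Q(Z)=\mathbf 1\{\eta>1/2\}$ and $u_0(x,a)=(2x-1)a$. Since (5) fails,
$$S_V(u_0)=\mathbb E(2\eta-1)_+>\mu(1)^2=S_2(u_0).$$
In particular, $A$ is not constant. Since $\mathbb P(X=1|A=1)>\mathbb P(X=1|A=0)$, we have $V(1|1)V(0|0)>V(1|0)V(0|1)$.

Let $L(x,a)=\log V(a|x)$, with any entry $-\infty$ replaced by a number negative enough to preserve $L(1,1)+L(0,0)>L(0,1)+L(1,0)$. Any such $2\times2$ array can be written as
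$$L(x,a)=\nu(x)+\beta(a)+\omega u_0(x,a),\qquad\omega>0.$$
The score $u=\log V-\beta$ satisfies $u\le\nu+\omega u_0$, with equality almost surely at $(X,A)$. Thus
$$S_2(u)\le\mathbb E\nu(X)+\omega S_2(u_0)<\mathbb E\nu(X)+\omega S_V(u_0)=S_V(u).$$

*Gaussian cells.* Let $Q_k$ partition $[-k,k)$ into intervals of length $2^{-k}$, with the two tails as two further classes. Take $\beta(a)=\log\mathbb P(Q_k(Z)=a)$, so that the score $u_k$ is the information density of the quantized channel. Since $V(a|x)=\int_ae^{i(x;z)}\,dP_Z(z)$,
$$u_k(x,a)\le\sup_{z\in a}i(x;z)\le I_1+x^2/2.$$
For each $x$, the function $i(x;\cdot)$ is continuous and tends to $-\infty$ in both tails. Consequently, for all $x,y$,
$$\limsup_k\ \max_a\,[u_k(x,a)+u_k(y,a)]\le\max_z\,[i(x;z)+i(y;z)].$$
The reverse Fatou lemma and (6) give $\limsup_kS_2(u_k)\le S_2(i)<I_1$. On the other hand, $S_V(u_k)=I(X;Q_k(Z))\to I_1$, because the partitions are nested and generate the Borel sets. Any sufficiently large fixed $k$ works. ∎

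**Lemma A.6.** *Let $Q$ map views to a finite set $\mathcal A$, let $A=Q(Z)$, and let $V$ be the channel from $X$ to $A$. Suppose that, for some $\beta:\mathcal A\to\mathbb R$, the score $u(x,a)=\log V(a|x)-\beta(a)$ satisfies $S_2(u)<S_V(u)$. Then the conclusion of Theorem 4.2(b) holds.*

*Proof.* Discard letters of probability zero. Put
$$s=\mathbb E[-\log V(A|X)],\qquad\bar\beta=\mathbb E\beta(A),\qquad v=S_V(u)=-s-\bar\beta.$$
Choose $g>0$ with $S_2(u)<v-2g$. Let $i_V$ and $I_V$ be the information density and the mutual information of $(X,A)$. We have $I_V>0$, since otherwise $u$ would depend only on $a$, which forces $S_2(u)\ge v$.

We use the following form of Chernoff's bound. If $\mathbb E e^{U}<\infty$, an average of $k$ independent copies of $U$ exceeds a fixed level above $\mathbb EU$ with probability $e^{-\Omega(k)}$. This applies to $M(X,Y)$ and $\beta(A)$, which are bounded above. It applies to $-\log V(A|X)$ and $-u(X,A)$, because $\mathbb E[1/V(A|X)]\le|\mathcal A|$. It applies to $-i_V(X;A)$, because $\mathbb E e^{-i_V}\le1$. Below, $c_0>0$ is a constant such that each use of this bound gives at most $e^{-c_0d}$ for large $d$. Fix $0<c<\min\{g,c_0\}/16$.

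*The instances.* Use the lock with $t=\lceil d(s+g)/(s+2g)\rceil$ and
$$G^-=\{(x,b):u(x,b)\ge t(v-g),\ \beta(b)\le t(\bar\beta+g)\},\qquad G^+=\{(x,b):i_V(x;b)\ge\ell I_V/2\}.$$
Both $t$ and $\ell$ are $\Omega(d)$, so $J^E\ge1-3e^{-c_0d}$.

Let $D=\lceil e^{(s+g/2)d}\rceil$, and let $r$ be the least integer with $2^r\ge\max\{D,|\mathcal A|^d\}$. Then $d\le r=O(d)$. Embed $\mathcal A^d$ in the field $\mathbb F_{2^r}$, and let $f$ range over the polynomials of degree less than $D$. Draw $f$ uniformly. By interpolation, its values at any $D$ distinct points are independent and uniform [9]. Since $\log|\Pi|\le Dr$, the assumptions on $m$ and $n$ give $mn\le e^{3cd}D$ for large $d$.

*Step 1: undemonstrated passwords remain unknown.* Let $\mathcal K$ be the set of words appearing in the logs. It is independent of $f$. Call a word $a$ *likely* for $\theta_j$ if $V(a|\theta_j)\ge e^{-(s+g/4)d}$. At most $me^{(s+g/4)d}\le D/4$ words are likely for some training scene.

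By Chernoff's bound, the expected number of demonstrations whose word is not likely for their own scene is at most $mne^{-c_0d}\le e^{(3c-c_0)d}D$. Markov's inequality then gives $|\mathcal K|<D$ with probability $1-e^{-\Omega(d)}$. On this event, the password of each word outside $\mathcal K$ is uniform given the learner's data. The probability of succeeding with $\mathbf A\notin\mathcal K$ is thus at most $2^{-r}+e^{-\Omega(d)}$.

*Step 2: light prefixes have few demonstrated continuations.* Given the training scenes, call $b\in\mathcal A^t$ *light* if $V(b|\theta_j^-)\le e^{-(s+g)d}$ for all $j$. The expected number of demonstrations that begin with a given light prefix is at most
$$mne^{-(s+g)d}\le2e^{(3c-g/2)d}\le e^{-gd/4}.$$
The demonstrations are conditionally independent, so this number reaches $k$ with probability at most $e^{-kgd/4}$. Take $k=\lceil8\log|\mathcal A|/g\rceil$. By a union bound, with probability at least $1-|\mathcal A|^{-d}$, every light prefix has fewer than $k$ continuations in $\mathcal K$.

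*Step 3: a successful prefix is light.* With probability at least $1-me^{-c_0d}$, we have $M(\theta_j^-,T^-)\le t(v-2g)$ for every $j$. On this event, $(T^-,b)\in G^-$ implies
$$\log V(b|\theta_j^-)\le2M(\theta_j^-,T^-)-u(T^-,b)+\beta(b)\le t(v+\bar\beta-2g)\le-(s+g)d$$
for every $j$. Hence $b$ is light.

*Step 4: the continuations do not fit.* Condition on $f$, the training data, the deployed policy and $(T^-,\mathbf A^-)$. These determine whether the events of Steps 2 and 3 hold. Assume that they do.

If $(T^-,\mathbf A^-)\notin G^-$, the policy fails. Otherwise $\mathbf A^-$ is light. Success with $\mathbf A\in\mathcal K$ then requires $(T^+,b)\in G^+$ for one of fewer than $k$ words $b$, all of which are now fixed. By (3), $T^+$ still has law $\mu^{\otimes\ell}$. Since $\mathbb E\,e^{i_V(T^+;b)}=1$, Markov's inequality bounds the probability by $ke^{-\ell I_V/2}$.

Adding the four contributions, the expected return is $e^{-\Omega(d)}$ on average over $f$, and hence for some $f$. Decreasing $c$ if necessary gives the stated bounds. ∎

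**Proof of Corollary 4.3.** The lineup is twin by construction. Given another twin blindfold with map $\Phi$, a policy behind the lineup can apply $\Phi$ to the two displayed streams. Their order is immaterial because $\Phi$ is symmetric. The policy can therefore simulate any expert behind that blindfold and obtain the same return.

The same argument, applied to each cell with (2), proves the claim for the cellwise lineup. For fair bits, the unordered pair reveals the cell when $X=Y$ and equals $\{0,1\}$ otherwise. The latter event has probability $1/2$, independently of $X$. ∎
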